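\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cp}{\mathcal{P}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convergence of the Low-Discrepancy QCQP Approximation\\ via the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a convex quadratically constrained quadratic program by tangent planes at low-discrepancy points. The main theorem of Basu, Saha and Chatterjee says that the approximate solutions converge to the true one. We give a short, self-contained proof, which examines one tangent plane and the midpoint of the two solutions. It uses no surface measure, limit of sets, subsequence or constraint qualification. The argument is quantitative: a small variation of it gives the exact worst-case error for every choice of tangent planes.
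\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the quadratically constrained quadratic program (QCQP)
\begin{equation}
\label{eq:qcqp}
\begin{aligned}
&\underset{x\in\real^n}{\text{Minimize}} && f(x)=(x-a)^TA(x-a)\\
&\text{subject to} && (x-b)^TB(x-b)\le \tilde b,\\
& && Cx=c,
\end{aligned}
\end{equation}
with $A$ and $B$ symmetric positive definite. Programs of this kind occur in ranking recommendations that interact with each other \cite{BCS16}. Basu, Saha and Chatterjee \cite{BSC17}, building on \cite{BCS16}, replace the ellipsoidal constraint by $N$ tangent half-spaces and solve the resulting quadratic program (QP). Their main result \cite[Theorem 1]{BSC17} is that the solution of the QP tends to the solution of \eqref{eq:qcqp} as $N\to\infty$.

We know of two earlier routes to this result. The one in \cite{BSC17} transports equidistribution from the cube to the ellipsoid, and then argues by contradiction that the polytopes converge to the ellipsoid. The passage from convergence of these sets to convergence of the minimizers is asserted there without proof. The second route, the simplest complete one known to us, is the limit point argument from cutting-plane methods and semi-infinite programming \cite{Kelley,Reemtsen,Shapiro}. After checking that the sample points become dense, one bounds the approximate solutions, extracts a convergent subsequence, proves that its limit is feasible, proves that it is optimal, and uses uniqueness to return to the whole sequence. This gives no error bound. Rates are obtained by a separate analysis, under growth conditions at the minimizer \cite{Still}.

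Our proof keeps the density check and replaces everything after it by two inequalities at a fixed $N$. Take coordinates in which the ellipsoid is the unit ball. A single tangent plane shows that the approximate solution has norm at most slightly more than $1$. If the two solutions differ, their midpoint has a smaller objective value than the true solution, so it lies outside the ball. By the parallelogram law, the two solutions are then close.

The ingredients are not new. Applying the parallelogram law at a midpoint is the classical device of the Hilbert space projection theorem \cite[Chapter 4]{Rudin}, and curvature of the feasible set has long been exploited in optimization \cite{LP,GH}. Controlling a circumscribed polytope through a dense set of normals is standard \cite{Dudley}, as is the density of nets in the cube \cite[Chapter 6]{Nied}. Closest to our argument are Lemmas 3 and 4 of \cite{BSC17}, which come after the convergence theorem there. They observe that the segment between the two solutions stays outside the ellipsoid, and they lead to the estimate $\tan(\pi/N)$ for a regular polygon around a disc. Our contribution is to show that one point of that segment proves the convergence theorem itself, in every dimension. We prove all the facts we use.

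Section \ref{sec:approx} recalls the approximation. Section \ref{sec:conv} proves convergence and then adds finite sample bounds, which the convergence proof does not need. Section \ref{sec:disc} closes with some questions.

\section{The QP Approximation}
\label{sec:approx}

Write $\cp$ for problem \eqref{eq:qcqp} and $\cs$ for the ellipsoid given by its quadratic constraint. As is implicit in \cite{BSC17}, we take $n\ge2$, $\tilde b>0$ and $\cp$ feasible. For points $\cx_N=\{x_1,\dots,x_N\}$ on $\partial\cs$, the approximate problem $\cp(\cx_N)$ is
\begin{equation}
\label{eq:qp}
\begin{aligned}
&\underset{x\in\real^n}{\text{Minimize}} && f(x)\\
&\text{subject to} && (x-b)^TB(x_j-b)\le \tilde b,\qquad j=1,\dots,N,\\
& && Cx=c.
\end{aligned}
\end{equation}
By the Cauchy--Schwarz inequality, every point feasible for $\cp$ is feasible for $\cp(\cx_N)$. Both problems therefore minimize a positive definite quadratic over a nonempty closed convex set. We call their unique solutions $x^*$ and $x^*(N)$.

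\subsection{Sampling Scheme}
\label{sec:sampling}

Fix an integer $\eta\ge2$. An \emph{$\eta$-adic box} in $[0,1)^s$ is a product of intervals of the form $[i\eta^{-k},(i+1)\eta^{-k})$, where the integers $i,k\ge0$ may differ between the factors. A \emph{$(t,m,s)$-net} in base $\eta$ consists of $N=\eta^m$ points, with exactly $\eta^t$ of them in each $\eta$-adic box of volume $\eta^{t-m}$. Larger $\eta$-adic boxes are unions of these, so
\begin{equation}
\label{eq:net}
\text{every $\eta$-adic box of volume at least $\eta^{t-m}$ contains a point of the net.}
\end{equation}

The cube is sent to the unit sphere $\sph^s\subset\real^{s+1}$ by cylindrical coordinates:
\[
\Phi_1(y)=(\cos2\pi y,\sin2\pi y),\qquad
\Phi_s(y',y)=\bigl(\sqrt{1-h^2}\,\Phi_{s-1}(y'),\,h\bigr)\quad\text{with } h=1-2y.
\]
These formulas are continuous on the closed cube $[0,1]^s$. By induction they map it onto $\sph^s$, since each point of $\sph^s$ has the form $(\sqrt{1-h^2}\,v',h)$ with $v'\in\sph^{s-1}$ and $|h|\le1$. The sphere $\sph^{n-1}$ is sent to $\partial\cs$ by the affine bijection
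\[
\psi(z)=b+\sqrt{\tilde b}\,B^{-1/2}z .
\]

Algorithm 1 of \cite{BSC17} takes a $(t,m,n-1)$-net $y_1,\dots,y_N$ in base $\eta$ and returns
\begin{equation}
\label{eq:algo}
x_j=\psi(u_j),\qquad u_j=\Phi_{n-1}(y_j),\qquad j=1,\dots,N.
\end{equation}
The limit $N\to\infty$ is taken with $t$ fixed or, more generally, with $m-t\to\infty$. Some such convention is necessary, because any $\eta^m$ points of $[0,1)^{n-1}$ form a net with $t=m$. The nets need not be nested.

\subsection{Reduction to the Unit Ball}

Substitute $x=\psi(z)$. The objective $F=f\circ\psi$ is strictly convex, the set $K=\{z:C\psi(z)=c\}$ is convex, and the two solutions are $x^*=\psi(p)$ and $x^*(N)=\psi(q)$, where
\[
\begin{aligned}
p&\ \text{ minimizes $F$ over } \{z\in K:\norm{z}\le1\},\\
q&\ \text{ minimizes $F$ over } \{z\in K:u_j^Tz\le1\text{ for all }j\}.
\end{aligned}
\]
Here $\norm{\cdot}$ is the Euclidean norm. The second set contains the first, so $F(q)\le F(p)$.

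\section{Convergence of $x^*(N)$ to $x^*$}
\label{sec:conv}

The following is Theorem 1 of \cite{BSC17}.

\begin{theorem}
\label{thm:main}
If $\cx_N$ is generated by \eqref{eq:algo}, then $\lim_{N\to\infty}\norm{x^*(N)-x^*}=0$.
\end{theorem}

\begin{proof}
Fix $\theta\in(0,\pi/2)$. Since $\Phi_{n-1}$ is uniformly continuous, we can split $[0,1)^{n-1}$ into equal $\eta$-adic cubes whose closures have images of angular diameter at most $\theta$. These images cover the sphere, and by \eqref{eq:net} each contains some $u_j$ once $N$ is large. For such $N$, choose $u_j$ within angle $\theta$ of $q$ (any $u_j$ if $q=0$). Then
\begin{equation}
\label{eq:plane}
\norm{q}\cos\theta\le u_j^Tq\le1 .
\end{equation}

Suppose $q\ne p$. The midpoint $(p+q)/2$ lies in $K$, and $F$ is smaller there than at $p$, by strict convexity and $F(q)\le F(p)$. By the optimality of $p$, the midpoint is outside the unit ball, that is, $\norm{p+q}>2$. The parallelogram law now gives
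\begin{equation}
\label{eq:para}
\norm{q-p}^2=2\norm{p}^2+2\norm{q}^2-\norm{p+q}^2\le2+\frac{2}{\cos^2\theta}-4=2\tan^2\theta .
\end{equation}
The final bound also holds if $q=p$. As $\theta$ was arbitrary, $q\to p$, and hence $x^*(N)=\psi(q)\to\psi(p)=x^*$.
\end{proof}

\begin{remark}
No strictly feasible point is required, so the affine space $Cx=c$ may be tangent to $\cs$. Since only the convexity of $K$ was used, the proof also covers the inequality constraints of \cite{BCS16} and the box constraints in the experiments of \cite{BSC17}. It covers finitely many ellipsoids too, each linearized by \eqref{eq:algo}: the midpoint lies outside one of them, and we apply \eqref{eq:plane} and \eqref{eq:para} in the coordinates of that one.
\end{remark}

\begin{remark}
Avoiding surface measure also removes a difficulty. The maps $\Phi_s$ and $\psi$ are said in \cite{BSC17} to preserve normalized measure. This is true for $\Phi_2$ \cite{BD}, but not in general. For $s\ge3$, the last coordinate of $\Phi_s$ has mean square $1/3$ over the cube, whereas its mean square over $\sph^s$ is $1/(s+1)$. For $\psi(z)=(z_1,\epsilon z_2)$, the arc of angles $[0,\pi/4]$ is $1/8$ of the circle, whereas its share of the perimeter of the ellipse tends to $(1-1/\sqrt2)/4$ as $\epsilon\to0$. The proof above shows that the theorem is unaffected.
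\end{remark}

\subsection{Finite Sample Bounds}

Theorem \ref{thm:main} is now proved, and we turn to what else the argument yields. For arbitrary points $x_j=\psi(u_j)$ on $\partial\cs$, define the covering radius
\[
\theta_N=\max_{v\in\sph^{n-1}}\ \min_{j}\ \angle(v,u_j).
\]
We measure errors relative to the ellipsoid, by $\norm{x}_\cs=(x^TBx/\tilde b)^{1/2}$, so that $\norm{x^*(N)-x^*}_\cs=\norm{q-p}$. Let $E(\cx_N)$ be the supremum of this error over all $A,a,C,c$ for which $\cp$ is feasible. Sliding the midpoint towards $p$ removes the factor $2$ in \eqref{eq:para}, and the result is exact.

\begin{theorem}
\label{thm:exact}
For any $\cx_N\subset\partial\cs$, we have $E(\cx_N)=\tan\theta_N$ if $\theta_N<\pi/2$, and $E(\cx_N)=\infty$ otherwise.
\end{theorem}

\begin{proof}
Let $\theta_N<\pi/2$, so that \eqref{eq:plane} holds with $\theta=\theta_N$. If $q\neq p$ and $0<\lambda<1$, then $(1-\lambda)p+\lambda q$ is outside the unit ball for the same reason as the midpoint. Thus
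\[
1<(1-\lambda)\norm{p}^2+\lambda\norm{q}^2-\lambda(1-\lambda)\norm{q-p}^2
\le1+\lambda\tan^2\theta_N-\lambda(1-\lambda)\norm{q-p}^2 .
\]
Subtracting $1$, dividing by $\lambda$ and letting $\lambda\to0$ gives $\norm{q-p}\le\tan\theta_N$.

For the reverse bound, let $v$ attain the maximum defining $\theta_N$, and let $u$ be a nearest $u_j$. The point $w=v/\cos\theta_N$ satisfies all the tangent constraints, and $u^Tw=1$. Take $K=\real^n$ and $F(z)=\norm{z-w-\mu u}^2$ with $\mu>0$. Then $w$ minimizes $F$ over the whole half-space $u^Tz\le1$, so $q=w$. Also $p=(w+\mu u)/\norm{w+\mu u}$, which tends to $u$ as $\mu\to\infty$. Hence $\norm{q-p}\to\norm{w-u}=\tan\theta_N$.

If $\theta_N\ge\pi/2$, some unit vector $v$ has $u_j^Tv\le0$ for all $j$. Taking $K=\real^n$ and $F(z)=\norm{z-\mu v}^2$ gives $q=\mu v$ and $\norm{q-p}\ge\mu-1$, which is unbounded.
\end{proof}

For a regular $N$-gon, $\theta_N=\pi/N$, and we recover the planar estimate of \cite{BSC17}. To bound $\theta_N$ for the points \eqref{eq:algo}, we replace the cubes in the proof of Theorem \ref{thm:main} by boxes adapted to the latitude.

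\begin{lemma}
\label{lem:box}
For $s\ge1$, $v\in\sph^s$ and $0<r\le1$, there is an axis-parallel box $Q\subseteq[0,1]^s$ of volume at least $(r/25)^s$ such that all of $\Phi_s(Q)$ is within angle $sr$ of $v$.
\end{lemma}

\begin{proof}
For $s=1$, take an interval of length $r/(2\pi)$ containing a preimage of $v$. For $s\ge2$, write $v=(v'\sin\alpha,\cos\alpha)$ with $v'\in\sph^{s-1}$. By reflecting the last coordinate we may assume $0\le\alpha\le\pi/2$. Put $\rho=\max(\sin\alpha,r)\le1$, and let $Q'$ be the box given by induction for $v'$ and $r/\rho$. The interval $I=\{(1-\cos\beta)/2:\alpha\le\beta\le\alpha+r\}$ has length
\[
\sin(\alpha+r/2)\sin(r/2)\ge\rho r/25,
\]
because $\alpha+r/2\ge\rho/2$ and $\sin x\ge2x/5$ on $[0,(\pi+1)/2]$. So $Q=Q'\times I$ has volume at least $(r/25)^s\rho^{2-s}\ge(r/25)^s$.

A point of $\Phi_s(Q)$ has the form $(w\sin\beta,\cos\beta)$ with $w\in\Phi_{s-1}(Q')$ and $\alpha\le\beta\le\alpha+r$. Moving $\beta$ to $\alpha$ and then $w$ to $v'$ joins it to $v$ by a path on the sphere of length at most $r+(\sin\alpha)(s-1)r/\rho\le sr$.
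\end{proof}

\begin{theorem}
\label{thm:rate}
Let $\epsilon_N=50\eta(n-1)(\eta^t/N)^{1/(n-1)}$. The points \eqref{eq:algo} satisfy $E(\cx_N)\le2\epsilon_N$ whenever $\epsilon_N\le1$. On the other hand, any $N$ points on $\partial\cs$ satisfy $E(\cx_N)\ge N^{-1/(n-1)}$.
\end{theorem}

\begin{proof}
Put $s=n-1$ and $r=\epsilon_N/s$. A subinterval of $[0,1]$ of length $\ell$ contains an $\eta$-adic interval of length at least $\ell/(2\eta)$. For every $v$, the box of Lemma \ref{lem:box} therefore contains an $\eta$-adic box of volume at least $(r/(50\eta))^s=\eta^{t-m}$, and so it contains a point of the net. Hence $\theta_N\le\epsilon_N$. The upper bound follows from Theorem \ref{thm:exact}, as $\tan x\le2x$ on $[0,1]$.

For the lower bound we may assume $\theta_N<\pi/2$. The area of a cap of angular radius $\theta\le\pi/2$ in $\sph^s$ is proportional to
\[
J(\theta)=\int_0^{\sin\theta}\frac{x^{s-1}}{\sqrt{1-x^2}}\,dx,
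\]
and the substitution $x=y\sin\theta$ shows that $J(\theta)\le J(\pi/2)\sin^s\theta$. Since $N$ caps of radius $\theta_N$ cover the sphere, $N\sin^s\theta_N\ge1$. Thus $E(\cx_N)=\tan\theta_N\ge N^{-1/s}$.
\end{proof}

\section{Discussion and Future Work}
\label{sec:disc}

Convergence of the tangent plane approximation follows from the density of the sample points and the two inequalities \eqref{eq:plane} and \eqref{eq:para}. The curvature that controls the error is that of the constraint, which is why the bounds do not involve $A$, $a$, $C$ or $c$.

The dependence of the rate on the dimension was left for future work in \cite{BSC17}. Theorem \ref{thm:rate} shows that, for fixed $n$, $t$ and $\eta$, the worst-case error has order $N^{-1/(n-1)}$, and that no other set of tangent planes fixed in advance has a better order. In particular, a worst-case error of at most $\epsilon$ requires at least $\epsilon^{-(n-1)}$ planes. We have not optimized the constant in the upper bound. It would be interesting to find its true growth in $n$, and to learn how far below the worst case the error lies for random instances such as those tested in \cite{BSC17}.

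\end{document}
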